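\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Smooth Solutions to Liquidation Problems with Degenerate Factors\\ and a Sharp Square Dini Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

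\begin{document}

\maketitle

\begin{abstract}
We study the HJB equation with singular terminal value that describes optimal liquidation in a primary market and a dark pool. Trading costs are driven by a possibly degenerate diffusion with Lipschitz coefficients. The cost coefficients are continuous, and the impact coefficient, its reciprocal and the risk coefficient grow at most polynomially. We prove that the value function is a strict solution, that is, continuously differentiable in time with values in the domain of the generator, if the impact coefficient belongs to this domain or if its logarithm satisfies a weighted square Dini condition. This removes the ellipticity and boundedness assumptions from a theorem of Graewe, Horst and S\'er\'e. The square Dini condition is sharp: every concave modulus of continuity that violates it allows a model whose value function is not differentiable in time. Under $C^k$ and polynomial growth conditions on the coefficients, the rescaled value function is $C^k$ in the factor up to the terminal time. For $k\geq2$ this yields a classical solution, again without ellipticity.
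\end{abstract}

\section{Introduction}

An investor who has to sell a large position by a given date moves prices against herself, and the size of this effect fluctuates with market liquidity. In stochastic versions of the model of Almgren \& Chriss~\cite{AC} the trading costs are therefore functions of a factor process. The obligation to close the position makes the value function blow up at the terminal time. Such problems have been solved by means of BSDEs with singular terminal value \cite{AJK,KP}, of superprocesses \cite{Schied}, and of backward SPDEs in Sobolev spaces \cite{GHQ,HQZ}. This paper asks when the value function satisfies the Hamilton-Jacobi-Bellman (HJB) equation at every point.

The reference result is due to Graewe, Horst \& S\'er\'e~\cite[Theorem~2.9]{GHS}. Let $\LL$ be the generator of the factor process, $\eta$ the impact coefficient and $\lambda$ the risk coefficient. They construct a solution that is of class $C^{1+\alpha}$ in time and takes values in the domain of $\LL$. They assume that $\LL$ is uniformly elliptic with bounded coefficients, that $\eta$, $1/\eta$ and $\lambda$ are bounded, and that $\eta\in C^2$ with $\LL\eta$ bounded. Their proof uses analytic semigroups, which excludes Ornstein-Uhlenbeck processes and geometric Brownian motion. Whether the conditions on $\LL$ can be relaxed is posed as an open problem in \cite[Remark~2.5]{GHS}.

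The later results known to us either concern weaker notions of solution or keep ellipticity or boundedness assumptions. For quadratic costs, Horst \& Xia~\cite{HX} admit degenerate factors and unbounded coefficients, with $\eta\in C^2$ and $\LL\eta/\eta$ bounded, and obtain a continuous viscosity solution. Popier~\cite{Popier17} obtains classical solutions to related integro-differential equations under uniform ellipticity. In a model with factor uncertainty, Horst, Xia \& Zhou~\cite{HXZ} establish one space derivative and its terminal asymptotics for uniformly elliptic factors and bounded $\eta\in C^2$. The asymptotic expansion of Graewe \& Popier~\cite{GP} and the Malliavin differentiability result of Cacitti-Holland, Denis \& Popier~\cite{CDP} assume that the impact is a bounded It\^o process.

We work with an arbitrary diffusion with Lipschitz coefficients and with continuous cost coefficients such that $\eta$, $1/\eta$ and $\lambda$ are of polynomial growth. In this setting we prove three theorems.

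The first (Theorem~\ref{thm-main}) states that the value function is continuously differentiable in time and takes values in the domain of $\LL$ under either of two conditions. One is that $\eta$ itself lies in the domain of $\LL$. This case contains the theorem of \cite{GHS} and answers the question raised there. The other is that $\log\eta$ has, up to polynomial weights, a modulus of continuity $\omega$ with
\begin{equation}\label{dini}
\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty .
\end{equation}
In this case the impact need not be a semimartingale.

The second (Theorem~\ref{thm-sharp}) shows that \eqref{dini} is the exact threshold among concave moduli. If the integral diverges, then for every cost exponent $p>1$ there is a bounded impact coefficient with modulus $\omega$ whose value function has an infinite one-sided time derivative strictly before the terminal time. The factor in this example has constant coefficients. It is degenerate, as it has to be.

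The third (Theorem~\ref{thm-smooth}) concerns space derivatives. If the coefficients, and a certain power of the adverse selection coefficient, have $k$ continuous derivatives of polynomial growth, then so does the rescaled value function, up to and including the terminal time. For $k\geq2$ the solution is of class $C^{1,2}$.

As the factor process provides no smoothing, all regularity has to come from the control problem. We show that the time derivative of the value function is a multiple of the expected impact cost rate at the terminal time, so that the task is to control the optimal trading rate there. Pathwise estimates would require the ordinary Dini condition $\int_0^1\omega(r)r^{-1}dr<\infty$. We use instead that the marginal cost of trading is a martingale up to lower order terms, a fact that underlies the maximum principle of Ankirchner, Jeanblanc \& Kruse~\cite{AJK}. Along a dyadic partition of the trading period its fluctuations add up in squares. The resulting dichotomy is analogous to Kakutani's theorem on product martingales~\cite{Kakutani} and to the square Dini criterion of Fabes, Jerison \& Kenig~\cite{FJK} for elliptic measure.

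Section~\ref{sec-results} describes the model and states the results. Section~\ref{sec-apriori} constructs a continuous solution. Its regularity in time is proved in Section~\ref{sec-strict} and its regularity in space in Section~\ref{sec-classical}. Section~\ref{sec-verification} identifies it with the value function, and Section~\ref{sec-sharp} contains the counterexample.

\textit{Notational conventions.} We put $\jb y=2+|y|$ and write $\|\cdot\|_m$ for the norm of $L^m(\mathbb P)$, $1\leq m<\infty$. For a compact interval $I$, the space $C_{poly}(I\times\R^d)$ consists of the continuous functions that are bounded by a multiple of a power of $\jb y$. A function lies in $C^{0,k}_{poly}(I\times\R^d)$ if its $y$-derivatives of order $0,\dots,k$ lie in $C_{poly}(I\times\R^d)$. The spaces $C_{poly}(\R^d)$ and $C^k_{poly}(\R^d)$ are defined likewise. A property holds on $[0,T^-]$ if it holds on $[0,s]$ for each $s<T$. The letters $C$ and $\ell$ denote constants that may change from line to line. They may depend on the model and on the order $m$ of the moment considered, but not on time or space variables.

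\section{Problem formulation, assumptions and main results}\label{sec-results}

We use the model of \cite{GHS}. Fix $T>0$ and $p>1$, and put
\[
\beta=\frac1{p-1},\qquad q=\beta+1=p\beta,\qquad \bar T=T+1 .
\]
Let $W$ be a multi-dimensional Brownian motion and $N$ an independent Poisson process of intensity $\theta\geq0$, both with respect to a filtration $(\FF_s)_{s\geq0}$ that satisfies the usual conditions. The factor process is
\[
Y^y_s=y+\int_0^sb(Y^y_r)\,dr+\int_0^s\sigma(Y^y_r)\,dW_r,\qquad y\in\R^d .
\]
It drives the impact coefficient $\eta$, the adverse selection coefficient $\gamma$ and the risk coefficient $\lambda$. The following assumption, which is also the standing assumption of \cite{GHS}, is in force in the whole paper.

\begin{assumption}\label{standing}
The functions $b$ and $\sigma$ are Lipschitz continuous. The functions $\eta:\R^d\to(0,\infty)$ and $\gamma,\lambda:\R^d\to[0,\infty)$ are continuous, and $\eta(y)+1/\eta(y)+\lambda(y)\leq C\jb y^n$ for some $n\geq1$.
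\end{assumption}

We choose a version of $Y$ that is continuous in $(s,y)$, and we put $P_s\phi(y)=E[\phi(Y^y_s)]$ and $R^y=\sup_{s\leq\bar T}\jb{Y^y_s}$. The superscript $y$ is often omitted. For all $m$ and $\tau\leq\bar T$ we have the standard estimates \cite[Section~2.5]{Krylov}
\begin{equation}\label{moments}
\|R^y\|_m\leq C\jb y,\quad
\big\|\sup_{s\leq\tau}|Y^y_s-y|\big\|_m\leq C\jb y\sqrt\tau,\quad
\big\|\sup_{s\leq\bar T}|Y^y_s-Y^{y'}_s|\big\|_m\leq C|y-y'| .
\end{equation}

\subsection{The stochastic control problem}

The model is time-homogeneous. For a trader who starts at time $t<T$ we therefore restart the clock and denote by $\tau=T-t$ the remaining time. A strategy consists of a progressively measurable, pathwise integrable trading rate $\xi$ in the primary market and a predictable dark pool order $\pi$. It generates the position
\[
X_s=x-\int_0^s\xi_r\,dr-\int_0^s\pi_r\,dN_r,\qquad 0\leq s\leq\tau,
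\]
and it is admissible if $X_\tau=0$. With the running costs $c(y,x,\xi,\pi)=\eta(y)|\xi|^p+\theta\gamma(y)|\pi|^p+\lambda(y)|x|^p$, the value function is
\[
V(t,y,x)=\inf_{(\xi,\pi)\text{ admissible}}E\left[\int_0^{\tau}c(Y^y_s,X_s,\xi_s,\pi_s)\,ds\right].
\]
Let $\LL=\frac12\tr(\sigma\sigma^*D^2)+b\cdot D$. The ansatz $V(t,y,x)=v(t,y)|x|^p$ reduces the HJB equation to
\begin{equation}\label{pde}
\left\{\begin{aligned}
&{-\partial_tv}-\LL v-F(y,v)=0&&\text{in }[0,T)\times\R^d,\\
&\lim_{t\to T}v(t,y)=+\infty&&\text{locally uniformly in }y .
\end{aligned}\right.
\end{equation}
Here, for $u\geq0$ and with $0/0=0$,
\[
F(y,u)=G(y,u)-(p-1)\frac{u^q}{\eta(y)^\beta},\qquad
G(y,u)=\lambda(y)-\theta u+\frac{\theta\gamma(y)u}{(\gamma(y)^\beta+u^\beta)^{1/\beta}} .
\]
Indeed, see \cite[Lemma~2.7]{GHS},
\begin{equation}\label{hamiltonian}
F(y,u)|x|^p=\min_{\xi,\pi\in\R}\big\{c(y,x,\xi,\pi)-pu\xi\sgn(x)|x|^{p-1}+\theta u(|x-\pi|^p-|x|^p)\big\},
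\end{equation}
and the minimum is attained at
\begin{equation}\label{feedback}
\xi=\Big(\frac u{\eta(y)}\Big)^\beta x,\qquad \pi=\mu(y,u)x,\qquad\text{where }\ \mu(y,u)=\frac{u^\beta}{\gamma(y)^\beta+u^\beta}.
\end{equation}
For $u>0$ one computes
\begin{equation}\label{Fu}
\partial_uF(y,u)=-p\Big(\frac u{\eta(y)}\Big)^\beta-\theta\big(1-(1-\mu(y,u))^p\big),
\end{equation}
the last term being $\partial_uG$. Thus $F$ and $G$ are nonincreasing and concave in $u$. Moreover, $F(y,0)=\lambda(y)$ and $|G(y,u)|\leq\lambda(y)+\theta u$.

We regard $\LL$ as the weak generator of $(P_s)$, as in \cite{CG,Priola} but with polynomial weights; a generator of this type is also proposed in \cite[Remark~4.7]{GHS}. Its domain $D(\LL)$ consists of all $\phi\in C_{poly}(\R^d)$ for which the functions $(P_s\phi-\phi)/s$, $0<s\leq1$, have a common polynomial bound and converge locally uniformly as $s\to0$. The limit is denoted by $\LL\phi$. In this case $s\mapsto P_s\phi(y)$ has the continuous right derivative $P_s\LL\phi(y)$, so $\phi(Y_s)-\int_0^s\LL\phi(Y_r)\,dr$ is a martingale. By It\^o's formula, $D(\LL)$ contains every $\phi\in C^2$ for which $\phi$ and the differential expression $\LL\phi$ are of polynomial growth, and the two meanings of $\LL\phi$ then agree.

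\begin{definition}
Let $v:[0,T)\times\R^d\to[0,\infty)$ be continuous and satisfy the terminal condition in~\eqref{pde}.
\begin{itemize}
\item[(i)] $v$ is a \textit{mild solution} if $v(t+s,Y^y_s)+\int_0^sF(Y^y_r,v(t+r,Y^y_r))\,dr$, $0\leq s<T-t$, is a local martingale for every $(t,y)$.
\item[(ii)] $v$ is a \textit{strict solution} if $v,\partial_tv\in C_{poly}([0,T^-]\times\R^d)$, if $v(t,\cdot)\in D(\LL)$ for all $t$, and if the equation holds at every point.
\item[(iii)] $v$ is a \textit{classical solution} if $v\in C^{1,2}([0,T)\times\R^d)$ and the equation holds at every point.
\end{itemize}
\end{definition}

Classical solutions are mild by It\^o's formula. Strict solutions are mild because $s\mapsto P_sv(t+s,\cdot)(y)$ has the continuous right derivative $P_s(\partial_tv+\LL v)(t+s,\cdot)(y)$.

\begin{proposition}\label{prop-mild}
Under Assumption~\ref{standing}, problem \eqref{pde} has exactly one mild solution $v$. The function $(T-t)^{p-1}v(t,y)$, extended by $\eta(y)$ at $t=T$, is positive. It belongs to $C_{poly}([0,T]\times\R^d)$, and so does its reciprocal.
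\end{proposition}

From now on $v$ denotes this solution. It is the only candidate for a strict or classical solution.

\subsection{Heuristics and the main results}

The following heuristic explains our conditions; it is not used in the proofs. Let $\lambda=\theta=0$. The transversality condition of the calculus of variations suggests that $\partial_tV=(p-1)E[\eta(Y_\tau)|\xi^*_\tau|^p]$ for the optimal rate $\xi^*$. The marginal cost $\eta(Y_s)|\xi^*_s|^{p-1}$ is a martingale, so $\partial_tV$ should be finite precisely when this martingale is bounded in $L^q$. While the remaining time drops from $2^{-k}$ to $2^{-k-1}$, the martingale should change by a relative amount of order $\omega(2^{-k/2})$, where $\omega$ is the modulus of continuity of $\log\eta$. Its moments should therefore stay bounded if $\sum_k\omega(2^{-k/2})^2<\infty$, which is \eqref{dini}.

We consider two alternative conditions on the impact coefficient.
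\begin{itemize}
\item[(B1)] $\eta\in D(\LL)$.
\item[(B2)] There is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ satisfying \eqref{dini} such that, after increasing $n$ if necessary,
\[
|\log\eta(y')-\log\eta(y)|\leq\omega\big(\jb y^n|y'-y|\big)\qquad\text{whenever }\jb y^n|y'-y|\leq1 .
\]
\end{itemize}

\begin{example}
Condition (B2) holds if $\eta$ is H\"older continuous on unit balls with a fixed exponent and a constant of polynomial growth. For instance, $Y^1$ may be an Ornstein-Uhlenbeck process, $Y^2$ a geometric Brownian motion and $Y^3$ a moving average $dY^3=(Y^2-Y^3)\,ds$, with $\eta(y)=1+|y_1|+\sqrt{|y_2-y_3|}$ and $\lambda(y)=|y_2|^p$. The modulus $\omega(r)=\log(e/r)^{-a}$ satisfies \eqref{dini} if and only if $a>1/2$, whereas the Dini condition requires $a>1$.
\end{example}

Our main result is the following.

\begin{theorem}\label{thm-main}
Let Assumption~\ref{standing} and one of the conditions (B1) and (B2) hold.
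\begin{itemize}
\item[(i)] The function $v$ is a strict solution to \eqref{pde}. The function $(T-t)^p\partial_tv(t,y)$, extended by $(p-1)\eta(y)$ at $t=T$, belongs to $C_{poly}([0,T]\times\R^d)$.
\item[(ii)] Under (B1) this extension is $\alpha$-H\"older continuous in $t\in[0,T]$ for every $\alpha\in(0,1)$, with a constant of polynomial growth in $y$. Under (B2) with $\omega(r)=Cr^{\alpha_0}$, $0<\alpha_0\leq1$, the same is true for $\alpha=\alpha_0/8$.
\item[(iii)] If (B1) holds and $\eta$, $1/\eta$, $\lambda$ and $\LL\eta$ are bounded, then $(T-t)^{p-1}v$, $(T-t)^p\partial_tv$ and the H\"older constant in (ii) are bounded uniformly in $y$.
\end{itemize}
\end{theorem}

In (ii) and (iii) the equation shows that $\LL v$ is $\alpha$-H\"older continuous in $t\in[0,T^-]$ as well. The conditions on the costs in \cite[Theorem~2.9]{GHS} imply those of (iii). Hence that theorem remains true, with the domain of $\LL$ understood as above, for all Lipschitz continuous $b$ and $\sigma$.

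The next result shows that \eqref{dini} cannot be weakened.

\begin{theorem}\label{thm-sharp}
Let $p>1$ and $T>0$. Let $\omega:[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\int_0^1\omega(r)^2r^{-1}dr=\infty$. Let $d=2$, $\LL=-\partial_{y_1}+\frac12\partial^2_{y_2}$ and $\lambda=\gamma=\theta=0$. Then there are a function $\eta:\R^2\to[1/2,2]$ with
\[
|\log\eta(y')-\log\eta(y)|\leq\omega(|y'-y|)\qquad\text{for }|y'-y|\leq1
\]
and a point $(t,y)\in(0,T)\times\R^2$ such that
\[
\lim_{h\downarrow0}\frac{v(t,y)-v(t-h,y)}h=+\infty .
\]
For this $\eta$, problem \eqref{pde} has neither a strict nor a classical solution.
\end{theorem}

If $b$, $\sigma$, $\lambda$ and $\theta$ vanish, then $v(t,y)=(T-t)^{1-p}\eta(y)$. In general, therefore, $v$ has no more space derivatives than $\eta$, and a strict solution need not be classical. On the other hand, no derivatives are lost.

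\begin{theorem}\label{thm-smooth}
Let Assumption~\ref{standing} hold, and let $b,\sigma,\eta,\lambda,\gamma,\gamma^\beta\in C^k_{poly}(\R^d)$ for some integer $k\geq1$. Then $(T-t)^{p-1}v$ extends to an element of $C^{0,k}_{poly}([0,T]\times\R^d)$. In particular,
\[
\lim_{t\to T}(T-t)^{p-1}D^jv(t,\cdot)=D^j\eta\quad\text{locally uniformly},\qquad 0\leq j\leq k .
\]
If $k\geq2$, then $v$ is a classical solution. If the hypothesis holds for all $k$, then $v\in C^\infty([0,T)\times\R^d)$.
\end{theorem}

The condition on $\gamma^\beta$ follows from the one on $\gamma$ if $p=2$, if $\gamma$ is constant, or if $1/\gamma$ is of polynomial growth.

For comparison we record what standard interior estimates give where the factor is nondegenerate. In particular, the phenomenon of Theorem~\ref{thm-sharp} cannot occur there.

\begin{proposition}\label{prop-elliptic}
Let Assumption~\ref{standing} hold, and let $O\subset\R^d$ be the open set on which $\sigma\sigma^*$ is positive definite. Then $D(\LL)\subset W^2_{m,loc}(O)$ and $v,\partial_tv\in W^{1,2}_{m,loc}((0,T)\times O)$ for all $m<\infty$. If $\eta$, $\lambda$ and $\gamma$ are locally H\"older continuous in $O$, then $v\in C^{1,2}([0,T)\times O)$.
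\end{proposition}

Finally, $v$ solves the control problem.

\begin{proposition}\label{prop-verification}
Under Assumption~\ref{standing} we have $V(t,y,x)=v(t,y)|x|^p$, and the feedback rule \eqref{feedback}, evaluated at $(Y^y_s,v(t+s,Y^y_s),X_{s-})$, defines an optimal strategy $(\xi^*,\pi^*)$. If in addition (B1) or (B2) holds, then $\xi^*_s$ has a limit $\xi^*_\tau$ in every $L^m$ as $s\to\tau=T-t$, and
\begin{equation}\label{transversality}
\partial_tV(t,y,x)=(p-1)E\big[\eta(Y^y_\tau)|\xi^*_\tau|^p\big].
\end{equation}
\end{proposition}

\section{Comparison principle and a priori estimates}\label{sec-apriori}

In the proofs we use the remaining time as the time variable, so that the equation reads
\begin{equation}\label{forward}
\partial_\tau u=\LL u+F(y,u).
\end{equation}
Let $I\subset[0,\bar T]$ be an interval. A continuous function $u\geq0$ on $I\times\R^d$ is called a mild solution to \eqref{forward} on $I$ if, for all $(\tau,y)\in I\times\R^d$ and with $U_s=u(\tau-s,Y^y_s)$, the process
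\begin{equation}\label{martingale}
U_s+\int_0^sF(Y^y_r,U_r)\,dr,\qquad s\geq0,\ \tau-s\in I,
\end{equation}
is a local martingale. If $I$ is compact and $u\in C_{poly}(I\times\R^d)$, then by \eqref{moments} this process is a martingale with moments of all orders.

We start with a local comparison principle. It combines two familiar devices from the theory of equations with absorption: multiplication of a solution by a constant $A\geq1$, and a barrier of Keller-Osserman type, as used for instance by Engl\"ander \& Pinsky~\cite{EP}.

\begin{lemma}\label{lem-comparison}
There are functions $\varphi_\varrho>0$ on $[0,\bar T]\times\{|y|<\varrho\}$, $\varrho\geq1$, that tend to zero locally uniformly as $\varrho\to\infty$ and have the following property. Let $u$ and $u'$ be mild solutions to \eqref{forward} on $[\delta,\tau_1]$, and let $A\geq1$. If $u(\delta,y)\leq Au'(\delta,y)$ for $|y|\leq\varrho$, then
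\[
u\leq Au'+\varphi_\varrho\qquad\text{on }[\delta,\tau_1]\times\{|y|<\varrho\}.
\]
\end{lemma}

\begin{proof}
Put $\vartheta(y)=1-|y|^2/\varrho^2$ and, for a constant $K$ to be chosen,
\[
\varphi(\tau,y)=\varphi_\varrho(\tau,y)=K\varrho^{-1}e^{K\tau}(1+|y|^2)^{(n+1)/2}\,\vartheta(y)^{-2/\beta}.
\]
Since $\jb y\leq3\varrho$, we have $|D^j\log\varphi|\leq C(\jb y\vartheta)^{-j}$ for $j=1,2$. As $b$ and $\sigma$ are of linear growth, $\LL\varphi\leq C_1\vartheta^{-2}\varphi$ with $C_1$ independent of $K$ and $\varrho$. For $|y|\leq\varrho/2$ we have $\vartheta^{-2}\leq2$. For $|y|>\varrho/2$ we have $(\varphi/\eta)^\beta\geq(K/C)^\beta\vartheta^{-2}$. Hence we can fix $K$, independently of $\varrho$, such that
\[
\partial_\tau\varphi-\LL\varphi+(p-1)\eta^{-\beta}\varphi^q\geq0 .
\]
The function $G$ is nonincreasing in $u$ and $u\mapsto u^q$ is superadditive. Also, $F(y,Au')\leq AF(y,u')$, because $F$ is concave and $F(y,0)\geq0$. Therefore
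\begin{equation}\label{super}
F(y,Au'+\varphi)\leq F(y,Au')-(p-1)\eta^{-\beta}\varphi^q\leq AF(y,u')+\partial_\tau\varphi-\LL\varphi .
\end{equation}

Suppose that $z=u-Au'-\varphi$ is positive at $(\tau,y)$. The set $\{z\geq0\}$ is a compact subset of $(\delta,\tau_1]\times\{|y|<\varrho\}$. So the process $z(\tau-s,Y^y_s)$ reaches zero before time $\tau-\delta$ and before $Y^y$ leaves the ball, and it is bounded until then. By \eqref{super}, its drift up to that time is at least $F(\cdot,Au'+\varphi)-F(\cdot,u)\geq0$. The stopped process is thus a bounded submartingale with a positive initial value and terminal value zero. This is impossible.
\end{proof}

The a priori estimates come from the following link to the control problem.

\begin{lemma}\label{lem-control}
Let $u\in C_{poly}([\tau-s,\tau]\times\R^d)$ be a mild solution to \eqref{forward}. For every strategy on $[0,s]$ with bounded $X$ and $\pi$,
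\begin{equation}\label{control}
u(\tau,y)|x|^p\leq E\left[U_s|X_s|^p+\int_0^sc(Y_r,X_r,\xi_r,\pi_r)\,dr\right].
\end{equation}
Equality holds for the feedback strategy \eqref{feedback}. Its position is $X_r=xZ_rJ_r$, where
\begin{equation}\label{Z}
Z_r=\exp\left(-\int_0^r\Big(\frac{U_{r'}}{\eta(Y_{r'})}\Big)^\beta dr'\right),\qquad
J_r=\prod_{r'\leq r}\big(1-\mu(Y_{r'},U_{r'})\Delta N_{r'}\big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the expected costs are finite. Apply the product rule to $U|X|^p$ and compensate the jumps. The integrals with respect to the martingale \eqref{martingale} and to $N_r-\theta r$ are martingales, because $X$ and $\pi$ are bounded and $U\leq CR^\ell$. By \eqref{hamiltonian}, the drift of $U|X|^p+\int c\,dr$ is nonnegative, and it vanishes for the feedback strategy.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-mild}]
For $0<\delta<\bar T$, Lemma~\ref{lem-finite} provides a mild solution $u^\delta\in C_{poly}([\delta,\bar T]\times\R^d)$ with $u^\delta(\delta,\cdot)=\delta^{1-p}\eta$. We claim that
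\begin{equation}\label{apriori}
\underline w(\tau,y):=e^{-\theta\tau}E\big[\min_{r\leq\tau}\eta(Y_r)\big]\leq\tau^{p-1}u^\delta(\tau,y)\leq E\big[\max_{r\leq\tau}\eta(Y_r)+\tau^p\max_{r\leq\tau}\lambda(Y_r)\big]=:\overline w(\tau,y).
\end{equation}
Use Lemma~\ref{lem-control} with $x=1$ and $s=\tau-\delta$. The strategy $\xi=1/\tau$, $\pi=0$ gives the upper bound. For the lower bound we take the feedback strategy and restrict the expectation to the event $\{N_\tau=0\}$, which is independent of $Y$ and has probability $e^{-\theta\tau}$. On this event $X=Z$. Since $Z_s+\int_0^s|\dot Z_r|\,dr=1$, Jensen's inequality yields $\delta(Z_s/\delta)^p+\int_0^s|\dot Z_r|^p\,dr\geq\tau^{1-p}$. This proves \eqref{apriori}.

The functions $\underline w$ and $\overline w$ are continuous on $[0,\bar T]\times\R^d$ and equal to $\eta$ at $\tau=0$. Given $A>1$ and $\varrho\geq1$, there is thus $\delta_0>0$ such that $\overline w\leq A\underline w$ on $[0,\delta_0]\times\{|y|\leq\varrho\}$. For $\delta'\leq\delta\leq\delta_0$ we apply Lemma~\ref{lem-comparison} in both directions and obtain
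\[
|u^\delta-u^{\delta'}|\leq(A-1)\tau^{1-p}\overline w+\varphi_\varrho\qquad\text{on }[\delta,\bar T]\times\{|y|<\varrho\}.
\]
Hence $u^\delta$ converges locally uniformly on $(0,\bar T]\times\R^d$ to a continuous function $u$. By \eqref{apriori} and dominated convergence, $u$ is a mild solution on $(0,\bar T]$. Put
\[
w(\tau,y)=\tau^{p-1}u(\tau,y)\quad\text{for }\tau>0,\qquad w(0,y)=\eta(y).
\]
By \eqref{apriori}, \eqref{moments} and Jensen's inequality,
\begin{equation}\label{wbounds}
C^{-1}\jb y^{-n}\leq\underline w(\tau,y)\leq w(\tau,y)\leq\overline w(\tau,y)\leq C\jb y^n .
\end{equation}
In particular, $w$ is continuous on $[0,\bar T]\times\R^d$, and $v(t,y)=u(T-t,y)$ has the stated properties.

For uniqueness we shift the singularity, as in \cite{Popier06} and \cite[Lemma~3.1]{GHS}. Let $u_1$ and $u_2$ be mild solutions on $(0,T]$ that blow up locally uniformly at $\tau=0$, and fix $h\in(0,T)$ and $\varrho\geq1$. For small $\delta$ we have $u_1(\delta+h,y)\leq u_2(\delta,y)$ for $|y|\leq\varrho$. Lemma~\ref{lem-comparison} gives $u_1(\tau+h,y)\leq u_2(\tau,y)+\varphi_\varrho(\tau,y)$ for $0<\tau\leq T-h$. Letting $\varrho\to\infty$ and $h\to0$ we get $u_1\leq u_2$, and by symmetry $u_1=u_2$.
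\end{proof}

In the remaining sections $u$ and $w$ are the functions just constructed, and $U$, $Z$ and $J$ are the associated processes for a given starting point $(\tau,y)$. By \eqref{wbounds} we have $(U_r/\eta(Y_r))^\beta\geq C^{-1}R^{-2n\beta}/(\tau-r)$, and so
\begin{equation}\label{liquidates}
\lim_{s\to\tau}Z_s=0\quad\text{a.s.}
\end{equation}

\section{Existence of a strict solution}\label{sec-strict}

This section contains the proof of Theorem~\ref{thm-main}. For $0\leq s<\tau\leq\bar T$ we introduce the Feynman-Kac weight of the linearized equation and a normalized version of it:
\[
\Gamma_s=\Gamma^{\tau,y}_s=\exp\left(\int_0^s\partial_uF(Y_r,U_r)\,dr\right)\in(0,1],\qquad
Q_s=Q^{\tau,y}_s=\Big(\frac\tau{\tau-s}\Big)^p\Gamma_s .
\]
The next lemma requires only Assumption~\ref{standing}.

\begin{lemma}\label{lem-linear}
Let $Y'$ and $U'$ be the processes associated with a second starting point $(\tau',y')$, and let $0\leq s<\tau\wedge\tau'$. Then
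\begin{multline}\label{linear}
u(\tau',y')-u(\tau,y)=E\big[\Gamma_s(U'_s-U_s)\big]\\
+E\int_0^s\Gamma_r\big\{F(Y'_r,U'_r)-F(Y_r,U_r)-\partial_uF(Y_r,U_r)(U'_r-U_r)\big\}\,dr .
\end{multline}
In particular, for $0\leq s<\tau<\tau+h\leq\bar T$ and $\Delta_s=u(\tau-s,Y_s)-u(\tau+h-s,Y_s)$,
\begin{equation}\label{sandwich}
E\big[\Gamma^{\tau,y}_s\Delta_s\big]\leq u(\tau,y)-u(\tau+h,y)\leq E\big[\Gamma^{\tau+h,y}_s\Delta_s\big].
\end{equation}
\end{lemma}

\begin{proof}
Apply the product rule to $\Gamma(U'-U)$. Since $\Gamma$ is bounded, the stochastic integral is a martingale, and \eqref{linear} follows. If $y'=y$, then the term in braces is nonpositive by the concavity of $F$. This gives the first inequality in \eqref{sandwich}. The second follows by exchanging $\tau$ and $\tau+h$.
\end{proof}

In view of \eqref{sandwich} we need to understand $Q_s$ as $s\to\tau$. The following estimate is the core of the paper.

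\begin{proposition}\label{prop-key}
Assume (B1) or (B2). There is a nondecreasing function $\Lambda$ on $(0,\bar T]$, with $\Lambda(0+)=0$ and $\tau\leq C\Lambda(\tau)$, such that for every $m$ and all $(\tau,y)\in(0,\bar T]\times\R^d$,
\begin{equation}\label{key}
|w(\tau,y)-\eta(y)|+|P_\tau\eta(y)-\eta(y)|+\sup_{s<\tau}\|Q^{\tau,y}_s-1\|_m\leq C\jb y^\ell\Lambda(\tau).
\end{equation}
Under (B1) one can take $\Lambda(\tau)=\tau$. Under (B2) with $\omega(r)=Cr^{\alpha_0}$, $0<\alpha_0\leq1$, one can take $\Lambda(\tau)=\tau^{\alpha_0/8}$.
\end{proposition}

We will use two representations of $Q$. First, by \eqref{Fu},
\begin{equation}\label{chi}
\log Q_s=\int_0^s\chi(\tau-r,Y_r)\,dr,\qquad
\chi=\frac p\tau\Big(1-\Big(\frac w\eta\Big)^\beta\Big)-\theta\big(1-(1-\mu(\cdot,u))^p\big).
\end{equation}
For the second one we write $w_s=w(\tau-s,Y_s)$ and introduce the normalized marginal cost
\begin{equation}\label{M}
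M_s=\frac{U_sZ_s^{p-1}}{U_0}=\frac{w_s}{w_0}\exp\left((p-1)\int_0^s\frac{1-(w_r/\eta(Y_r))^\beta}{\tau-r}\,dr\right).
\end{equation}
Let $\Theta_s=\exp\big(-\theta\int_0^s(1-(1-\mu(Y_r,U_r))^p)\,dr\big)\in[e^{-\theta\tau},1]$. Then $\Gamma_s=\Theta_sZ_s^p$, and since $(p-1)q=p$,
\begin{equation}\label{QM}
Q_s=\Theta_s\Big(\frac{\tau Z_s}{\tau-s}\Big)^p=\Theta_s\Big(M_s\frac{w_0}{w_s}\Big)^q .
\end{equation}
The advantage of $M$ is that the singular part of $F$ cancels in its dynamics. By the product rule,
\begin{equation}\label{Mdynamics}
M_s+\frac1{U_0}\int_0^sZ_r^{p-1}G(Y_r,U_r)\,dr,\quad 0\leq s<\tau,\qquad\text{is a martingale.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop-key} under (B1)]
We have $|P_r\eta(y)-\eta(y)|\leq Cr\jb y^\ell$. Take $x=1$, $\xi=1/\tau$ and $\pi=0$ in \eqref{control} and let $s\to\tau$. The term $E[U_s|X_s|^p]$ tends to zero by \eqref{wbounds}, so
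\[
w(\tau,y)\leq\frac1\tau\int_0^\tau P_r\eta(y)\,dr+\tau^{p-1}\int_0^\tau P_r\lambda(y)\,dr\leq\eta(y)+C\tau\jb y^\ell .
\]
Next we use the equality case of \eqref{control}, restricted to $\{N_\tau=0\}$, together with the convexity inequality $\tau^{p-1}z^p\geq pz-(p-1)/\tau$ for $z\geq0$. This gives
\[
e^{\theta\tau}w(\tau,y)\geq\tau^{p-1}E\int_0^\tau\eta(Y_r)|\dot Z_r|^p\,dr\geq pE\int_0^\tau\eta(Y_r)|\dot Z_r|\,dr-\frac{p-1}\tau\int_0^\tau P_r\eta(y)\,dr .
\]
Integration by parts and \eqref{liquidates} show that $E\int_0^\tau\eta(Y_r)|\dot Z_r|\,dr=\eta(y)+E\int_0^\tau Z_r\LL\eta(Y_r)\,dr$. Hence $w(\tau,y)\geq\eta(y)-C\tau\jb y^\ell$.

These bounds and \eqref{wbounds} imply $|\chi(\tau,y)|\leq C\jb y^\ell$, so $|\log Q_s|\leq C\tau R^\ell$. Since also $\chi(\tau,y)\leq p/\tau$,
\[
\log Q_s\leq\int_0^{\bar T}\min\{p/r,CR^\ell\}\,dr\leq C+p\ell\log R .
\]
Thus $|Q_s-1|\leq(1\vee Q_s)|\log Q_s|\leq C\tau R^{(p+1)\ell}$, and \eqref{key} follows from \eqref{moments}.
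\end{proof}

We turn to (B2). Put
\[
\kappa=\frac1{16n},\qquad\eps(\tau)=\omega(\tau^{1/8}\wedge1)+\tau^{1/8},\qquad\Lambda(\tau)^2=\sum_{k\geq0}\eps(2^{-k}\tau)^2 .
\]
Since $\omega$ is nondecreasing, \eqref{dini} implies that the series converges and that $\Lambda(0+)=0$. If $\omega(r)=Cr^{\alpha_0}$, then $\Lambda(\tau)\leq C\tau^{\alpha_0/8}$. The next lemma treats a single dyadic step. The point is that the mean of $M_s-1$ is much smaller than its size.

\begin{lemma}\label{lem-step}
Assume (B2), and let $m\geq1$ and $0\leq s<\tau\leq\bar T$.
\begin{itemize}
\item[(i)] For all $y$ we have $|w(\tau,y)-\eta(y)|+|P_\tau\eta(y)-\eta(y)|+\|w_0/w_s-1\|_m\leq C\jb y^\ell\eps(\tau)$.
\item[(ii)] If $\jb y\leq\tau^{-\kappa}$ and $s\leq\tau/2$, then $\|M_s-1\|_m\leq C\eps(\tau)$ and $|E[M_s]-1|\leq C\eps(\tau)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume first that $\jb y\leq\tau^{-2\kappa}$. Then $\tau<1$ and $\jb y^n\leq\tau^{-1/8}$. Let $A=\{\sup_{r\leq\tau}|Y_r-y|\leq\tau^{1/4}\}$. By \eqref{moments}, $\mathbb P(A^c)\leq C_j\tau^{j/8}$ for every $j$. Taking $j$ large and using the Cauchy-Schwarz inequality, we get $\|R^\ell1_{A^c}\|_m\leq C\tau$ for any given $\ell$. Consequently, for positive random variables $\Xi$,
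\begin{equation}\label{principle}
\Xi\leq CR^\ell\ \text{ and }\ |\log\Xi|\leq C\eps(\tau)\text{ on }A\qquad\text{imply}\qquad\|\Xi-1\|_m\leq C\eps(\tau).
\end{equation}
By (B2),
\begin{equation}\label{onA}
\sup_{r\leq\tau}|\log\eta(Y_r)-\log\eta(y)|\leq\omega(\tau^{1/8})\qquad\text{on }A .
\end{equation}
So \eqref{principle} applies to $\max_{r\leq\tau}\eta(Y_r)/\eta(y)$ and to $\min_{r\leq\tau}\eta(Y_r)/\eta(y)$. The contribution of $\lambda$ to $\overline w(\tau,y)/\eta(y)$ is at most $C\tau^p\jb y^{2n}\leq C\tau^{3/4}$. Hence \eqref{wbounds} yields
\begin{equation}\label{ratio}
\Big|\frac{w(\tau,y)}{\eta(y)}-1\Big|+\Big|\frac{P_\tau\eta(y)}{\eta(y)}-1\Big|\leq C\eps(\tau)\qquad\text{if }\jb y\leq\tau^{-2\kappa}.
\end{equation}
On the same set we have $|\log(w(\tau,y)/\eta(y))|\leq C\eps(\tau)$. This is clear when the right-hand side of \eqref{ratio} is at most $1/2$. Otherwise $\tau$ and $\eps(\tau)$ are bounded away from zero, so $y$ is bounded, and the claim follows from \eqref{wbounds}.

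Now let $\jb y\leq\tau^{-\kappa}$. On $A$ we have $\jb{Y_r}\leq\jb y+1\leq\jb y^2\leq(\tau-r)^{-2\kappa}$ for all $r<\tau$. The last estimate therefore applies at $(\tau-r,Y_r)$ and gives
\begin{equation}\label{onA2}
\sup_{r<\tau}\big|\log\big(w_r/\eta(Y_r)\big)\big|\leq C\eps(\tau)\qquad\text{on }A .
\end{equation}
By \eqref{wbounds}, \eqref{onA} and \eqref{onA2}, we may apply \eqref{principle} to $w_0/w_s$. Together with \eqref{ratio} this proves (i) for $\jb y\leq\tau^{-\kappa}$. For all other $y$ the left-hand side in (i) is at most $C\jb y^{2n}\leq C\tau\jb y^{2n+1/\kappa}$.

In the situation of (ii), formula \eqref{M} and the bounds \eqref{onA} and \eqref{onA2} show that $|\log M_s|\leq C\eps(\tau)$ on $A$, because $\int_0^s(\tau-r)^{-1}dr\leq\log2$. Moreover, $M_s\leq U_s/U_0\leq CR^{2n}$. So the first estimate follows from \eqref{principle}. For $r\leq\tau/2$ we have $|G(Y_r,U_r)|/U_0\leq CR^{2n}$. Hence \eqref{Mdynamics} gives
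\[
|E[M_s]-1|\leq C\tau\jb y^{2n}\leq C\tau^{7/8}\leq C\eps(\tau)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-key} under (B2)]
It suffices to show that for every integer $m\geq2$,
\begin{equation}\label{Mgoal}
\|M_s-1\|_m\leq C\jb y^\ell\Lambda(\tau),\qquad 0\leq s<\tau\leq\bar T .
\end{equation}
Indeed, $\Theta_s$ and, by Lemma~\ref{lem-step}(i), $w_0/w_s$ satisfy the same bound. By H\"older's inequality, the validity of this bound for all $m$ is preserved under products and $q$-th powers. So \eqref{key} follows from \eqref{QM} and Lemma~\ref{lem-step}(i).

Fix $s<\tau$. For $k\geq0$ put $\tau_k=2^{-k}\tau$, $s_k=s\wedge(\tau-\tau_k)$ and
\[
\zeta_k=\Big(\frac{M_{s_{k+1}}}{M_{s_k}}-1\Big)1_{\{\jb{Y_{s_k}}\leq\tau_k^{-\kappa}\}},\qquad
\Pi_{i,j}=\prod_{i\leq k<j}(1+\zeta_k),\quad 0\leq i\leq j\leq\infty .
\]
If $s_k=s$, which is the case for all large $k$, then $\zeta_k=0$. Otherwise $\tau-s_k=\tau_k$ and $s_{k+1}-s_k\leq\tau_k/2$. By the Markov property and Lemma~\ref{lem-step}(ii), applied with the starting point $(\tau_k,Y_{s_k})$,
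\begin{equation}\label{zeta}
\big|E[\zeta_k\,|\,\FF_{s_k}]\big|\leq C\eps(\tau_k)^2,\qquad E\big[|\zeta_k|^j\,|\,\FF_{s_k}\big]\leq C\eps(\tau_k)^j,\quad 2\leq j\leq m,
\end{equation}
with deterministic constants. The binomial formula gives $E[(1+\zeta_k)^m\,|\,\FF_{s_k}]\leq1+C\eps(\tau_k)^2$. As $1+\zeta_k>0$, successive conditioning yields
\begin{equation}\label{Pi}
E[\Pi_{i,j}^m]\leq\exp\big(C\Lambda(\bar T)^2\big)\qquad\text{for all }i\leq j\leq\infty .
\end{equation}
Next, write $\Pi_{0,\infty}-1=\sum_k\Pi_{0,k}\zeta_k$ and split each $\zeta_k$ into its conditional mean and a martingale difference. By the inequalities of Burkholder and Minkowski, \eqref{zeta} and \eqref{Pi},
\begin{equation}\label{Pi0}
\|\Pi_{0,\infty}-1\|_m\leq C\Big(\sum_k\|\Pi_{0,k}\zeta_k\|_m^2\Big)^{1/2}+C\sum_k\eps(\tau_k)^2\leq C\Lambda(\tau).
\end{equation}

It remains to remove the indicator functions. Let $\nu=\min\{i\geq0:R\leq\tau_i^{-\kappa}\}$. This is not a stopping time, and we use it only pathwise. On $\{\nu=i\}$ all indicators with $k\geq i$ equal one, so $M_s=M_{s_i}\Pi_{i,\infty}$. If $i\geq1$, then on this event $R>\tau_{i-1}^{-\kappa}$, and therefore
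\[
1\leq2^{1-i}\tau R^{1/\kappa}\qquad\text{and}\qquad M_{s_i}\leq U_{s_i}/U_0\leq C2^{i(p-1)}R^{2n}\leq CR^\ell .
\]
It follows that
\[
|M_s-1|\leq|\Pi_{0,\infty}-1|+C\tau R^\ell\sum_{i\geq1}2^{-i}(1+\Pi_{i,\infty}).
\]
Now \eqref{Mgoal} follows from \eqref{Pi0}, the Cauchy-Schwarz inequality, \eqref{moments}, and \eqref{Pi} with $2m$ in place of $m$.
\end{proof}

\begin{corollary}\label{cor-Q}
Assume (B1) or (B2). Then $Q^{\tau,y}_s$ has a limit $Q^{\tau,y}_\tau$ in every $L^m$ as $s\to\tau$, and
\begin{equation}\label{Qrate}
\|Q^{\tau,y}_\tau-Q^{\tau,y}_s\|_m\leq C\jb y^\ell\Lambda(\tau-s),\qquad 0\leq s<\tau .
\end{equation}
With $Q^{0,y}_0=1$, the map $(\tau,\rho,y)\mapsto Q^{\tau,y}_{\rho\tau}$ is continuous from $[0,\bar T]\times[0,1]\times\R^d$ to $L^m$, and its norm is at most $C\jb y^\ell$.
\end{corollary}

\begin{proof}
Let $s<s'<\tau$. Given $\FF_s$, the ratio $Q_{s'}/Q_s$ has the law of $Q^{\tau-s,z}_{s'-s}$ with $z=Y_s$. Applying \eqref{key} twice we obtain
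\[
\|Q_{s'}-Q_s\|_m\leq C\Lambda(\tau-s)\,\|Q_s\jb{Y_s}^\ell\|_m\leq C\jb y^\ell\Lambda(\tau-s).
\]
This proves the convergence and \eqref{Qrate}. On $\{\tau>0,\rho<1\}$ the random field $Q^{\tau,y}_{\rho\tau}$ is pathwise continuous and bounded by $(1-\rho)^{-p}$, hence continuous in $L^m$. Continuity at $\rho=1$ follows from \eqref{Qrate}. Continuity at $\tau=0$ and the bound on the norm follow from \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
(i) Define $H(\tau,y)=E[Q^{\tau,y}_\tau\eta(Y^y_\tau)]$. By Corollary~\ref{cor-Q}, $H\in C_{poly}([0,\bar T]\times\R^d)$ and $H(0,\cdot)=\eta$. We claim that
\begin{equation}\label{time-derivative}
\partial_\tau u(\tau,y)=-(p-1)\tau^{-p}H(\tau,y),\qquad 0<\tau<\bar T .
\end{equation}
Fix $K>0$ and use \eqref{sandwich} with $s=\tau-Kh$ for small $h>0$. Then
\[
\Gamma^{\tau,y}_s=\Big(\frac{Kh}\tau\Big)^pQ^{\tau,y}_s,\qquad
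\Gamma^{\tau+h,y}_s=\Big(\frac{(K+1)h}{\tau+h}\Big)^pQ^{\tau+h,y}_s .
\]
By Corollary~\ref{cor-Q}, both $Q^{\tau,y}_s$ and $Q^{\tau+h,y}_s$ tend to $Q^{\tau,y}_\tau$ in $L^2$ as $h\to0$. Since $w\in C_{poly}([0,\bar T]\times\R^d)$,
\[
h^{p-1}\Delta_s=K^{1-p}w(Kh,Y_s)-(K+1)^{1-p}w((K+1)h,Y_s)\longrightarrow c_K\,\eta(Y_\tau)\quad\text{in }L^2,
\]
where $c_K=K^{1-p}-(K+1)^{1-p}$. Hence the lower and upper limits of $(u(\tau,y)-u(\tau+h,y))/h$ lie between $K^pc_K\tau^{-p}H(\tau,y)$ and $(K+1)^pc_K\tau^{-p}H(\tau,y)$. As $K\to\infty$, both $K^pc_K$ and $(K+1)^pc_K$ tend to $p-1$. So \eqref{time-derivative} holds for the right derivative. A continuous function with a continuous right derivative is continuously differentiable, and the claim follows.

Let $0<\tau\leq T$ and $0<s\leq1$. Taking expectations in \eqref{martingale} for the starting point $(\tau+s,y)$ gives
\[
\frac{P_su(\tau,\cdot)-u(\tau,\cdot)}s=\frac{u(\tau+s,\cdot)-u(\tau,\cdot)}s-\frac1s\int_0^sP_r\big[F(\cdot,u(\tau+s-r,\cdot))\big]\,dr .
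\]
By \eqref{time-derivative}, the right-hand side has a polynomial bound that is uniform in $s$, and it converges locally uniformly to $\partial_\tau u-F(\cdot,u)$. Thus $u(\tau,\cdot)\in D(\LL)$ and \eqref{forward} holds at every point. Since $(T-t)^p\partial_tv(t,y)=(p-1)H(T-t,y)$, this proves (i).

(ii) In both cases $\Lambda(\tau)\leq C\tau^\alpha$ with $\alpha<1$. By \eqref{key}, $|w-\eta|+|H-\eta|\leq C\jb y^\ell\tau^\alpha$. By \eqref{time-derivative},
\[
\tau\partial_\tau w=(p-1)(w-H)\qquad\text{and}\qquad|\partial_\tau[\mu(\cdot,u)]|\leq\beta\frac{|\partial_\tau u|}u\leq\frac{C\jb y^\ell}\tau .
\]
Differentiating the expression for $\chi$ in \eqref{chi}, we therefore find
\begin{equation}\label{chitau}
|\partial_\tau\chi(\tau,y)|\leq C\jb y^\ell\tau^{\alpha-2}.
\end{equation}
Let $0\leq\tau<\tau+h\leq T$ and $s=(\tau-h)^+$. For $\tau'\in\{\tau,\tau+h\}$ the Markov property gives
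\[
H(\tau',y)-E\big[Q^{\tau',y}_s\eta(Y_s)\big]=E\big[(Q^{\tau',y}_{\tau'}-Q^{\tau',y}_s)\eta(Y_{\tau'})\big]+E\big[Q^{\tau',y}_s(P_{\tau'-s}\eta-\eta)(Y_s)\big].
\]
As $\tau'-s\leq2h$, this is at most $C\jb y^\ell h^\alpha$ in absolute value, by \eqref{Qrate} and \eqref{key}. If $s=0$, then $Q^{\tau,y}_s=Q^{\tau+h,y}_s=1$. If $s>0$, then \eqref{chi} and \eqref{chitau} imply $|\partial_{\tau'}Q^{\tau',y}_s|\leq CQ^{\tau',y}_sR^\ell h^{\alpha-1}$ for $\tau'\in[\tau,\tau+h]$, so that $\|Q^{\tau+h,y}_s-Q^{\tau,y}_s\|_2\leq C\jb y^\ell h^\alpha$. In either case $|H(\tau+h,y)-H(\tau,y)|\leq C\jb y^\ell h^\alpha$.

(iii) Here $\overline w$ and $1/\underline w$ are bounded, and $|P_r\eta-\eta|\leq Cr$. Hence all estimates in the proof of Proposition~\ref{prop-key} under (B1), in Corollary~\ref{cor-Q} and in parts (i) and (ii) hold with $\ell=0$.
\end{proof}

\section{Existence of a classical solution}\label{sec-classical}

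We now prove Theorem~\ref{thm-smooth}. As in the work of Pardoux \& Peng~\cite{PP} on equations with regular data, we represent the gradient through the linearized equation. Differentiating $F$ in $y$ produces a source term of order $(\tau-r)^{-p}$, which is not integrable. By Corollary~\ref{cor-Q} the weight $\Gamma_r$ compensates exactly for this singularity, and further differentiations cost only logarithmic factors.

We use the following facts from \cite[Sections~2.7 and~2.8]{Krylov}. If $b$ and $\sigma$ are Lipschitz continuous and belong to $C^k_{poly}(\R^d)$, then for every $m$ the map $y\mapsto Y^y\in L^m(\mathbb P;C([0,T];\R^d))$ is $k$ times continuously differentiable, and the norms of its derivatives are of polynomial growth. For random fields that are $j$ times continuously differentiable in every $L^m$, the product rule holds, and so does the chain rule for outer functions in $C^j_{poly}$.

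\begin{proof}[Proof of Theorem~\ref{thm-smooth}]
Since $D\log\eta$ is of polynomial growth, (B2) holds with $\omega(r)=Cr$. So Corollary~\ref{cor-Q} and Theorem~\ref{thm-main} apply. Consider the rescaled nonlinearity
\[
\Phi(\tau,y,z)=\tau^pF(y,\tau^{1-p}z)=\tau^p\lambda(y)-(p-1)\frac{z^q}{\eta(y)^\beta}-\theta\tau z+\frac{\theta\tau^p\gamma(y)}{(1+\tau\gamma(y)^\beta z^{-\beta})^{1/\beta}} .
\]
The last expression shows that $\Phi$ and its derivatives in $(y,z)$ up to order $k$ are continuous on $[0,T]\times\R^d\times(0,\infty)$ and bounded by $C(\jb y+z+1/z)^\ell$. Moreover, $\Phi$ is concave and nonincreasing in $z$.

\textit{Step 1: Lipschitz continuity.} Use \eqref{linear} with $\tau'=\tau\in(0,T]$, and write $R'=R^{y'}$ and $w'_r=w(\tau-r,Y'_r)$. We have $\Gamma_s|U'_s-U_s|\leq C\tau^{-p}(\tau-s)Q_s(R+R')^n$, which tends to zero in $L^1$ as $s\to\tau$. Multiplying by $\tau^{p-1}$, we obtain
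\begin{equation}\label{wdiff}
w(\tau,y')-w(\tau,y)=\frac1\tau\int_0^\tau E[Q_rS_r]\,dr,
\end{equation}
where
\[
S_r=\Phi(\tau-r,Y'_r,w'_r)-\Phi(\tau-r,Y_r,w_r)-\partial_z\Phi(\tau-r,Y_r,w_r)(w'_r-w_r).
\]
By concavity and \eqref{wbounds},
\[
S_r\leq\Phi(\tau-r,Y'_r,w'_r)-\Phi(\tau-r,Y_r,w'_r)\leq C(R+R')^\ell|Y'_r-Y_r| .
\]
We insert this into \eqref{wdiff}, use \eqref{moments} and Corollary~\ref{cor-Q}, and then exchange $y$ and $y'$. The result is
\begin{equation}\label{lipschitz}
|w(\tau,y')-w(\tau,y)|\leq C(\jb y+\jb{y'})^\ell|y'-y| .
\end{equation}

\textit{Step 2: the gradient.} Put
\[
f(\tau,y)=(D_y\Phi)(\tau,y,w(\tau,y)),\qquad g(\tau,y)=(\partial_z\Phi)(\tau,y,w(\tau,y))\leq0 .
\]
Let $y'=y+he$ for a unit vector $e$ and $0<|h|\leq1$. By \eqref{lipschitz}, $|w'_r-w_r|+|S_r|\leq C(R+R')^\ell|Y'_r-Y_r|$. Hence $S_r/h$ is bounded in every $L^m$, uniformly in $r$ and $h$. Since $\Phi$ is continuously differentiable in $(y,z)$, the quotient $S_r/h$ converges in probability to $f(\tau-r,Y_r)\cdot\partial_eY_r$ as $h\to0$. We may thus pass to the limit in \eqref{wdiff}. After the substitution $r=\rho\tau$ we obtain
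\begin{equation}\label{gradient}
\partial_ew(\tau,y)=\int_0^1E\big[Q^{\tau,y}_{\rho\tau}\,f((1-\rho)\tau,Y^y_{\rho\tau})\cdot\partial_eY^y_{\rho\tau}\big]\,d\rho,
\end{equation}
where, by the definition of $Q$,
\[
Q^{\tau,y}_{\rho\tau}=(1-\rho)^{-p}e^{I_\rho(\tau,y)},\qquad I_\rho(\tau,y)=\int_0^\rho\frac{g((1-r)\tau,Y^y_{r\tau})}{1-r}\,dr\leq0 .
\]
These formulas also hold for $\tau=0$, because $f(0,\cdot)=D\eta$ and $g(0,\cdot)=-p$.

\textit{Step 3: induction.} We know that $w\in C^{0,0}_{poly}([0,T]\times\R^d)$. Suppose that $w\in C^{0,j}_{poly}([0,T]\times\R^d)$ for some $0\leq j<k$. By \eqref{wbounds}, $f$ and $g$ then belong to this space as well. Fix $\rho<1$. The random fields $I_\rho(\tau,y)$ and $f((1-\rho)\tau,Y^y_{\rho\tau})\cdot\partial_eY^y_{\rho\tau}$ have $y$-derivatives up to order $j$ in every $L^m$, and these are continuous in $(\tau,y)\in[0,T]\times\R^d$. Their norms are bounded by $C\jb y^\ell|\log(1-\rho)|$ and $C\jb y^\ell$, respectively.

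The chain rule applies to $e^{I_\rho}$, since the exponential function has bounded derivatives on $(-\infty,0]$. It shows that each derivative of $Q^{\tau,y}_{\rho\tau}$ of order at most $j$ is the product of $Q^{\tau,y}_{\rho\tau}$ and a polynomial of degree at most $j$ in the derivatives of $I_\rho$. By Corollary~\ref{cor-Q} and H\"older's inequality, the expectation in \eqref{gradient} therefore has $y$-derivatives up to order $j$ that are continuous in $(\tau,y)$ and bounded by
\[
C\jb y^\ell\big(1+|\log(1-\rho)|\big)^j .
\]
This bound is integrable in $\rho$. Hence $\partial_ew\in C^{0,j}_{poly}([0,T]\times\R^d)$ for every $e$. By induction, $w\in C^{0,k}_{poly}([0,T]\times\R^d)$.

If $k\geq2$, then $v(t,\cdot)\in C^2_{poly}(\R^d)$, so the generator acts on $v(t,\cdot)$ as a differential operator. By Theorem~\ref{thm-main}, $v$ is then a classical solution. If the hypothesis holds for all $k$, then repeated differentiation of $\partial_tv=-\LL v-F(\cdot,v)$ shows that $v$ is smooth.
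\end{proof}

For Proposition~\ref{prop-elliptic} we use classical linear theory; see \cite[Chapter~IV]{LSU} and \cite[Chapters~V and~VII]{Lieberman}. Let $\mathcal C=(\tau_1,\tau_2)\times B$, where $B$ is a ball with closure in $O$, and let $m>d+2$. For $f\in C(\overline{\mathcal C})$ and continuous data on the parabolic boundary, the equation $\partial_\tau z-\LL z=f$ has a solution $z\in W^{1,2}_{m,loc}(\mathcal C)\cap C(\overline{\mathcal C})$. It lies in $C^{1,2}(\mathcal C)$ if $f$ is H\"older continuous. On compact subsets of $\mathcal C$, the $W^{1,2}_m$-norm of a function $z\in W^{1,2}_{m,loc}(\mathcal C)$ is bounded by a multiple of $\|z\|_{L^m(\mathcal C)}+\|\partial_\tau z-\LL z\|_{L^m(\mathcal C)}$.

\begin{proof}[Proof of Proposition~\ref{prop-elliptic}]
Let $0<\tau_1<\tau_2<\bar T$, and let $z$ be the solution with $f=F(\cdot,u)$ and boundary data $u$. By the It\^o-Krylov formula \cite[Theorem~2.10.1]{Krylov}, the process $(u-z)(\tau-s,Y_s)$, stopped on leaving $\mathcal C$, is a bounded martingale with terminal value zero. So $u=z$, and $u\in W^{1,2}_{m,loc}((0,\bar T)\times O)$. The same argument, applied to a time-independent function $\phi\in D(\LL)$ with $f=-\LL\phi$, gives $\phi\in W^2_{m,loc}(O)$.

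The difference quotients $u_h=(u(\cdot+h,\cdot)-u)/h$ are bounded in $L^m_{loc}$, and locally they satisfy $|\partial_\tau u_h-\LL u_h|\leq C|u_h|$. By the interior estimate they are bounded in $W^{1,2}_{m,loc}$, so $\partial_\tau u$ belongs to this space. Finally, $u$ is locally H\"older continuous by the Sobolev embedding. If the cost coefficients are locally H\"older continuous, then so is $F(\cdot,u)$, and $u=z$ is of class $C^{1,2}$.
\end{proof}

\section{Verification argument}\label{sec-verification}

Since $u$ is continuous and is also defined for horizons larger than $T$, one half of the verification can be carried out without approaching the singularity.

\begin{proof}[Proof of Proposition~\ref{prop-verification}]
By \cite[Lemma~5.2]{GHS} and its proof, every admissible strategy can be replaced, without raising the costs, by an admissible one with $|X|\leq|x|$ and $|\pi|\leq|x|$. For such a strategy we apply \eqref{control} with the starting point $(\tau+h,y)$, $0<h\leq1$, and with $s=\tau$. Since $X_\tau=0$, this gives $u(\tau+h,y)|x|^p\leq V(t,y,x)$. Letting $h\to0$, we obtain $v(t,y)|x|^p\leq V(t,y,x)$.

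The feedback strategy has the monotone position $X^*=xZJ$, so it is admissible by \eqref{liquidates}. In the equality case of \eqref{control} we drop the term $U_s|X^*_s|^p$ and let $s\to\tau$. This shows that its costs are at most $v(t,y)|x|^p$. Hence it is optimal, and $V=v|x|^p$.

Now assume (B1) or (B2). By \eqref{QM},
\[
\xi^*_s=\frac x\tau\Big(\frac{w_s}{\eta(Y_s)}\Big)^\beta\Big(\frac{Q_s}{\Theta_s}\Big)^{1/p}J_s .
\]
The ratio $w_s/\eta(Y_s)$ tends to one and is bounded by $CR^{2n}$. The processes $J$ and $1/\Theta$ are monotone and bounded. By Corollary~\ref{cor-Q}, $\xi^*_s$ thus converges in every $L^m$ to $\xi^*_\tau=x\tau^{-1}(Q_\tau/\Theta_\tau)^{1/p}J_{\tau-}$. Since $N$ and $W$ are independent, the exponential formula for Poisson processes gives $E[J_{\tau-}^p\,|\,W]=\Theta_\tau$. Therefore $E[\eta(Y_\tau)|\xi^*_\tau|^p]=|x|^p\tau^{-p}H(\tau,y)$, and \eqref{transversality} follows from \eqref{time-derivative}.
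\end{proof}

\section{Sharpness of the square Dini condition}\label{sec-sharp}

In this section we prove Theorem~\ref{thm-sharp}. The factor process is $Y^y_s=(y_1-s,y_2+W_s)$ with a one-dimensional Brownian motion $W$. Its first component counts down to a date at which oscillations of the impact coefficient accumulate. The time derivative will be infinite when this date coincides with the liquidation deadline.

Let $\phi:\R\to[0,1]$ be smooth, supported in $[1/2,1]$ and not identically zero. For a small constant $\delta>0$ we put $\eps_k=\delta\omega(4^{-k})$ and
\[
a(y)=1+\sum_{k\geq0}\eps_k\,\phi(4^ky_1)\cos(2^ky_2),\qquad\eta=a^{-1/\beta}.
\]
The divergence of the integral in Theorem~\ref{thm-sharp} means that
\begin{equation}\label{diverge}
\sum_k\eps_k^2=\infty .
\end{equation}
Over a distance $r\leq1$, the $k$-th summand in $a$ changes by at most $C\eps_k\min\{1,4^kr\}\leq C\delta\omega(r)$. Here we use the monotonicity of $\omega$ if $r\geq4^{-k}$ and its concavity if $r<4^{-k}$. The summands have disjoint supports, so $|a-1|\leq\delta\omega(1)$ and $|a(y')-a(y)|\leq2C\delta\omega(|y'-y|)$ for $|y'-y|\leq1$. We fix $\delta$ so small that $\eta$ has the range and the modulus of continuity required in the theorem, that $\eps_0\leq1/2$, and that
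\begin{equation}\label{gap}
\inf\eta>2^{1-p}\sup\eta .
\end{equation}
Choose $k_0\geq0$ with $\tau:=4^{-k_0}<T$, start the factor process in $y=(\tau,0)$, and put $s_k=\tau-4^{-k}$ for $k\geq k_0$. The first lemma says that the average of $a(Y)$ over the remaining trading period cannot be predicted at time $s_k$ with an error of smaller order than $\eps_k$.

\begin{lemma}\label{lem-unpredictable}
There is $c_0>0$ such that, for all $k\geq k_0$ and all $\FF_{s_k}$-measurable random variables $\Xi$,
\[
E\left[\left.\Big|4^k\int_{s_k}^\tau a(Y_r)\,dr-\Xi\Big|\;\right|\FF_{s_k}\right]\geq c_0\eps_k .
\]
\end{lemma}

\begin{proof}
The process $B_\rho=2^k(W_{s_k+4^{-k}\rho}-W_{s_k})$ is a Brownian motion independent of $\FF_{s_k}$. The Brownian bridge $B^0_\rho=B_\rho-2\rho B_{1/2}$, $0\leq\rho\leq1/2$, is independent of the $\sigma$-field $\mathcal G$ generated by $\FF_{s_k}$ and by $W_r$, $r\geq s_k+4^{-k}/2$. On $[s_k,s_k+4^{-k}/2]$ only the $k$-th summand of $a$ contributes. So, up to a $\mathcal G$-measurable term, the expression inside the absolute value equals $\eps_kL(2^kW_{s_k},B_{1/2})$, where
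\[
L(x,z)=\int_0^{1/2}\phi(1-\rho)\cos(x+2\rho z+B^0_\rho)\,d\rho .
\]
The function $\psi(x,z)=\inf_{l\in\R}E|L(x,z)-l|$ does not depend on $k$. It is bounded, Lipschitz continuous and $2\pi$-periodic in $x$. The bridge has full support in the continuous paths that vanish at both endpoints. Hence $L(x,z)$ comes arbitrarily close to each of the two values $\pm\int\phi$ with positive probability, and so $\psi>0$. Conditioning first on $\mathcal G$, we obtain the claim with $c_0=\min_xE[\psi(x,B_{1/2})]>0$.
\end{proof}

Since $G=0$, the process $M$ defined in \eqref{M} is a positive martingale on $[0,\tau)$ by \eqref{Mdynamics}. It is bounded on $[0,s]$ for each $s<\tau$. The liquidation constraint forces it to absorb the prediction errors of Lemma~\ref{lem-unpredictable}.

\begin{lemma}\label{lem-unbounded}
The nondecreasing function $f(s)=E[M_s^q]$ tends to infinity as $s\to\tau$.
\end{lemma}

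\begin{proof}
We have $-\dot Z_r=a(Y_r)U_r^\beta Z_r=a(Y_r)(U_0M_r)^\beta$. By \eqref{liquidates}, the random variable
\[
\Xi_k:=4^k\int_{s_k}^\tau a(Y_r)\Big(\frac{M_r}{M_{s_k}}\Big)^\beta dr=\frac{4^kZ_{s_k}}{(U_0M_{s_k})^\beta}
\]
is $\FF_{s_k}$-measurable. Since $a\leq2$, Lemma~\ref{lem-unpredictable} gives
\begin{equation}\label{forced}
c_0\eps_k\leq2\cdot4^k\int_{s_k}^\tau E\big[\,|(M_r/M_{s_k})^\beta-1|\;\big|\,\FF_{s_k}\big]\,dr .
\end{equation}
Let $\Psi(z)=z^q-1-q(z-1)$ for $z\geq0$. This function is positive except at $z=1$. It is of order $(z-1)^2$ near $1$ and of order $z^q$ at infinity. Hence $|z^\beta-1|\leq C(\sqrt{\Psi(z)}+\Psi(z))$. Put
\[
A_k=4^k\int_{s_k}^\tau E\big[\Psi(M_r/M_{s_k})\,\big|\,\FF_{s_k}\big]\,dr .
\]
By \eqref{forced} and Jensen's inequality, $c_0\eps_k\leq C(\sqrt{A_k}+A_k)$. As $\eps_k\leq1$, it follows that $A_k\geq c_1\eps_k^2$ with a deterministic constant $c_1>0$.

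We multiply this inequality by $M_{s_k}^q$ and take expectations. The martingale property gives $E[M_{s_k}^q\Psi(M_r/M_{s_k})]=f(r)-f(s_k)$. With $d_j=f(s_{j+1})-f(s_j)\geq0$ we have $f(r)-f(s_k)\leq\sum_{j\geq k}d_j1_{\{r>s_j\}}$. Since $f\geq1$, we conclude that
\[
c_1\eps_k^2\leq4^k\int_{s_k}^\tau\big(f(r)-f(s_k)\big)\,dr\leq\sum_{j\geq k}4^{k-j}d_j .
\]
Summation over $k\geq k_0$ yields $c_1\sum_{k\geq k_0}\eps_k^2\leq\frac43\sum_{j\geq k_0}d_j$. By \eqref{diverge} the last series diverges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
We use the first inequality in \eqref{sandwich} with $s=\tau-h$. By \eqref{wbounds} we have $\inf\eta\leq w\leq\sup\eta\leq2$. Therefore
\[
\Delta_s=u(h,Y_s)-u(2h,Y_s)\geq h^{1-p}\big(\inf\eta-2^{1-p}\sup\eta\big),\qquad
\Gamma_s=\Big(\frac{U_0M_s}{U_s}\Big)^q\geq\Big(\frac{U_0}2\Big)^qh^pM_s^q .
\]
In view of \eqref{gap}, there is $c_2>0$ such that for $t=T-\tau$ and all small $h>0$,
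\[
\frac{v(t,y)-v(t-h,y)}h=\frac{u(\tau,y)-u(\tau+h,y)}h\geq c_2\,E[M_{\tau-h}^q].
\]
By Lemma~\ref{lem-unbounded} the right-hand side tends to infinity as $h\to0$. A strict or classical solution would be mild and hence equal to $v$ by Proposition~\ref{prop-mild}. So no such solution exists.
\end{proof}

\section{Conclusion}

For factor processes with Lipschitz coefficients and costs satisfying Assumption~\ref{standing}, neither ellipticity nor boundedness is needed for the HJB equation of the liquidation problem to have a strict solution. It suffices that the impact coefficient lies in the domain of the generator or satisfies the square Dini condition (B2), and the integral condition in (B2) is optimal among concave moduli of continuity. Under the smoothness and growth conditions of Theorem~\ref{thm-smooth} with $k\geq2$, the solution is classical. Our sharpness result concerns moduli of continuity; we do not characterize the individual pairs $(\LL,\eta)$ that admit a strict solution. We have also made no attempt to optimize the H\"older exponent $\alpha_0/8$.

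\appendix
\section{Appendix}

We used the following existence result for finite initial data. It is of a standard type, but we include the proof because the local Lipschitz constant of $F$ may be unbounded in $y$.

\begin{lemma}\label{lem-finite}
For every nonnegative $g\in C_{poly}(\R^d)$ there is a mild solution $z\in C_{poly}([0,\bar T]\times\R^d)$ to \eqref{forward} with $z(0,\cdot)=g$.
\end{lemma}

\begin{proof}
For $j\geq1$ put $F_j(y,z)=F(y,z^+\wedge j\eta(y))$. This function is nonincreasing in $z$, Lipschitz continuous in $z$ with constant $pj^\beta+\theta$, and equal to $\lambda(y)$ at $z=0$. Choose $\ell$ with $g+\lambda\leq C\jb y^\ell$. Picard iteration in the space of continuous functions bounded by a multiple of $\jb y^\ell$ yields a solution to
\begin{equation}\label{duhamel}
z_j(\tau,\cdot)=P_\tau g+\int_0^\tau P_r\big[F_j(\cdot,z_j(\tau-r,\cdot))\big]\,dr .
\end{equation}
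By the Markov property, the process \eqref{martingale} formed with $z_j$ and $F_j$ is a martingale.

Along the path $(\tau-r,Y_r)$ we can write $F_j(\cdot,z_j)=\lambda+l_rz_j$ with a bounded process $l\leq0$. The product rule gives
\[
z_j(\tau,y)=E\left[e^{\int_0^\tau l_r\,dr}g(Y_\tau)+\int_0^\tau e^{\int_0^sl_r\,dr}\lambda(Y_s)\,ds\right].
\]
So $0\leq z_j\leq C\jb y^\ell$, uniformly in $j$. For $i\geq j$ we linearize $F_j(\cdot,z_j)-F_j(\cdot,z_i)$ in the same way and obtain
\[
|z_j-z_i|(\tau,y)\leq E\int_0^\tau|F_j-F_i|\big(Y_s,z_i(\tau-s,Y_s)\big)\,ds .
\]
After increasing $\ell$, the integrand is at most $CR^\ell$, and it vanishes unless $CR^\ell>j$. Hence $|z_j-z_i|\leq C\jb y^{2\ell}/j$. The functions $z_j$ therefore converge locally uniformly to a nonnegative $z\in C_{poly}([0,\bar T]\times\R^d)$. By dominated convergence, $z$ satisfies \eqref{duhamel} with $F$ in place of $F_j$, so it is a mild solution.
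\end{proof}

\end{document}
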